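# Inference on Covariate Effects Without Dimension Selection in Generalized Linear Network Eigenmodels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent space models adjust a network regression for unobserved structure, but their distribution theory has required a fixed number of strong latent dimensions. We study the generalized linear network eigenmodels (GLNEMs) of Loyal and Chen, whose latent positions sum to zero, and show that this requirement can be dropped for weighted networks but not for binary ones. For Poisson, negative binomial, Tweedie and similar edges, we estimate the covariate effects at the rate $(\log n)/n$, uniformly over bounded latent positions of every dimension. When the effective dimension is slightly below $\sqrt n$, we obtain asymptotically exact confidence regions with no lower bound on the eigenvalues. We then find the exact price of not knowing the dimension: in the local minimax variance, each edge's Cramér–Rao bound is replaced by its second-order Bhattacharyya bound. For Bernoulli edges that bound is generically infinite, and the minimax error grows linearly with the dimension, up to logarithms, until it reaches $n^{-1/2}$.

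*Keywords:* Bhattacharyya Bound; Incidental Parameters; Network Latent Space Model; Weak Factors.

## 1 Introduction

Many scientific data sets record a relation between every pair of $n$ entities, such as the value of trade between two nations or the number of parasites shared by two species. These measurements form a symmetric matrix $Y$, and the usual question is how $Y_{ij}$ depends on dyadic covariates $x_{ij}\in\mathbb R^p$. Latent space models (Hoff et al., 2002; Hoff, 2008) answer it after adding a matrix of rank $d$ to the linear predictor. The dimension $d$ is rarely of interest, but the reported uncertainty of the covariate effects $\beta$ depends on it.

Loyal and Chen (2023) posed two problems: choosing $d$, and accounting for that choice in inference on $\beta$. They introduced GLNEMs, in which a sum-to-zero constraint on the latent positions makes $\beta$ a marginal effect, and they averaged over $d$ with a spike-and-slab prior. Their theory bounds the posterior dimension by a multiple of the truth. It does not address the second problem, which is the subject of this article.

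The difficulty is that each latent dimension carries $n$ parameters and can bias an estimate of $\beta$ by as much as its standard error, which has order $1/n$. Frobenius-norm bounds give only the rate $\sqrt{d/n}$ (Ma et al., 2020). For a fixed number of strong dimensions, the bias can be removed analytically (Chen et al., 2021) or by the bootstrap (Xu et al., 2026). Recent limit theory for latent positions also takes the dimension as given (Li et al., 2023; Tian et al., 2026). Dimensions too weak to be detected have been studied in linear panel regression. There, Zhu (2019) showed that uncertainty about their number reduces efficiency, and Armstrong et al. (2022) built conservative intervals with a bias allowance proportional to that number.

We show that the sum-to-zero constraint changes this picture. Our results are as follows.

1. For weighted edges, $\beta$ can be estimated at the rate $(\log n)/n$ with no restriction on the dimension (Theorem 1).
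2. Wald regions of radius $O(1/n)$ are asymptotically exact for effective dimensions up to $\sqrt n/\log^3n$, however weak those dimensions are (Theorem 2).
3. The local minimax variance is that of a generalized least squares problem in which an edge with mean $\mu$, variance $V(\mu)$ and link $g$ has variance
$$
g'(\mu)^2V(\mu)+\frac{g''(\mu)^2V(\mu)^2}{2+V''(\mu)}\tag{1}
$$
(Theorem 3). The first term is the Cramér–Rao bound. The second is the cost of undetectable dimensions.
4. For binary edges $V''=-2$, and the denominator in (1) vanishes. The minimax rate at effective dimension $D\le\sqrt n$ is then $D/n$ up to logarithms, for every analytic link and every coefficient (Theorem 4).

To our knowledge, these are the first asymptotically exact confidence regions and the first efficiency bound for a nonlinear latent space model with a growing number of weak dimensions.

Several ingredients are borrowed. Removing higher-order bias with the basis of Bhattacharyya (1946) goes back to Waterman and Lindsay (1996). Mackey et al. (2018) and Bonhomme et al. (2024) combine higher-order orthogonality with sample splitting. Cox (1983) and Chesher (1984) identified the score for neglected heterogeneity. Our lower bounds use second-moment calculations for weak spikes (Perry et al., 2018) and moment matching (Lepski et al., 1999; Cai and Low, 2011). Two steps are new. One is a pilot estimator whose higher error moments are controlled in every dimension. The other is a proof that weak latent dimensions make the second-order correction necessary.

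Section 2 describes the model and Section 3 the estimator. Section 4 states the theorems, Section 5 constructs the pilot estimator, and Section 6 contains a discussion. All proofs are in the supplement.

## 2 Generalized Linear Network Eigenmodels of Arbitrary Dimension

We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the operator, Frobenius, nuclear and entrywise maximum norms. The entrywise product is $\circ$, and scalar functions act on matrices entrywise. The vector of ones is $\mathbf 1$, and $H=I_n-\mathbf 1\mathbf 1^\top/n$. A dyad is a pair $e=(i,j)$ with $i\le j$. Constants $c,C>0$ do not depend on $n$ or on the parameters. A limit statement holds *uniformly* over a class if it holds along every sequence in that class.

The factorization norm is
$$
\gamma_2(E)=\min\Big\{\max_i\|f_i\|_2\,\max_j\|f_j'\|_2 : E_{ij}=f_i^\top f'_j\Big\},
$$
where the vectors may have any dimension. It satisfies
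$$
\|E\|_\infty\le\gamma_2(E)\le\max_j\|E_{\cdot j}\|_2,\qquad \|E\|_*\le n\gamma_2(E),\qquad \|E\circ F\|_{\rm op}\le\gamma_2(E)\|F\|_{\rm op}.\tag{2}
$$
By Grothendieck's inequality, a matrix with $\gamma_2(E)\le r$ is a convex combination of matrices $2r\,\epsilon\epsilon'^\top$ with $\epsilon,\epsilon'\in\{\pm1\}^n$ (see Srebro and Shraibman, 2005).

### 2.1 Model Description

The edge variables $Y_{ij}=Y_{ji}$, $i\le j$, are independent with densities
$$
q(y;\eta_{ij})=\exp\Big\{\frac{y\,\theta(\eta_{ij})-b(\theta(\eta_{ij}))}{\phi}+k(y,\phi)\Big\}
$$
and means $h(\eta_{ij})$, where $h=g^{-1}$. As in the theory of Loyal and Chen (2023), the dispersion $\phi$ is known. With $(X_k)_{ij}=x_{ij,k}$, the predictor is
$$
\eta=X(\beta)+L,\qquad X(\beta)=\sum_{k=1}^p\beta_kX_k,\qquad L=U\Lambda U^\top,\qquad L\mathbf 1=0.\tag{3}
$$
Here $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and $U$ has orthonormal columns and rows $u_i$. Let $\bar X$ be the $n\times p$ matrix with rows $\bar x_i=n^{-1}\sum_jx_{ij}$. The following assumptions hold throughout.

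**Assumption 1** (Smooth family). The function $h$ is real analytic on $\mathbb R$ with $h'>0$, and $\theta(\cdot)$ takes values in the interior of the natural parameter space.

**Assumption 2** (Covariates). The number $p$ is fixed, $x_{ij}=x_{ji}$, $\|x_{ij}\|_2\le K_x$, and $\bar X^\top\bar X\succeq c_xnI_p$ for some $c_x>0$.

The last condition is a quantitative form of Loyal and Chen's identifiability condition. The covariates are deterministic, so they may be related to the latent positions in any way.

### 2.2 Parameter Spaces and the Effective Dimension

**Definition 1.** The class $\mathcal P(\infty)$ contains all $(\beta,L)$ in (3) with $\|\beta\|_2\le K_\beta$ and $\gamma_2(L)\le K_L$. For $D\ge1$, the class $\mathcal P(D)$ contains those members of $\mathcal P(\infty)$ for which $L=L^s+L^w$, where

- $L^s$ is symmetric, and the projection onto its column space has diagonal entries at most $D/n$;
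- $\|L^w\|_{\rm op}\le\sqrt n$, $\ \max_j\|L^w_{\cdot j}\|_2^2\le D$, and $\gamma_2(L^w)\le D/\sqrt n$.

We call $D$ the *effective dimension*. In all these classes $\|\eta\|_\infty\le M:=K_xK_\beta+K_L$.

The bound on $\gamma_2(L)$ holds whenever the scaled latent positions are bounded, that is, $\sum_l|\lambda_l|u_{il}^2\le K_L$ for all $i$. It does not restrict $d$. Splitting the spectrum at $\sqrt n$ shows that the effective dimension is at most
$$
n\max_i\sum_lu_{il}^2\min(1,|\lambda_l|/\sqrt n).
$$
Thus $D=O(d)$ if $\|u_i\|_2^2=O(d/n)$, however small the eigenvalues are. A full-rank matrix with $u_{il}^2=O(1/n)$ and $|\lambda_l|=O(nl^{-\alpha})$, $\alpha>1$, has $D=O(n^{1/(2\alpha)})$.

### 2.3 Posterior Averaging Over the Dimension

A prior on the dimension does not by itself give valid inference on these classes.

**Proposition 1** (The Posterior Can Miss by Order $\sqrt n$ Standard Errors). *Consider Gaussian edges with unit variance and the identity link. Let $n$ be even, let $z\in\{\pm n^{-1/2}\}^n$ satisfy $z^\top\mathbf 1=0$, and let the only covariate indicate that $z_i=z_j$. Take independent priors under which $\beta\sim N(0,\sigma_\beta^2)$, $U$ is uniform on the centered orthonormal $n\times d$ matrices with $d=o(n)$, and $\Lambda=0$ has probability at least $e^{-o(n)}$. If $c>0$ is small enough and the truth is $\beta_0=0$, $L_0=c\sqrt n\,zz^\top$, then*
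$$
\Pi\big(|\beta-\beta_0|\le c/(4\sqrt n)\mid Y\big)\to0\quad\text{in probability}.
$$

The proposition covers Loyal and Chen's prior with their recommended hyperparameters and truncation level $o(n)$. The truth lies in $\mathcal P(1)$. Armstrong et al. (2022) document a similar failure of least squares.

## 3 A Row-Mean Estimator for the Covariate Effects

The constraint in (3) gives $\eta\mathbf 1/n=\bar X\beta$ in every dimension. With the identity link, one can simply regress the row means of $Y$ on $\bar X$. For other links we first need a nearly unbiased measurement of each $\eta_{ij}$.

### 3.1 The Bhattacharyya Transformation

Let $\ell_k(y;x)=\partial_x^kq(y;x)/q(y;x)$, which is a polynomial in $y$ of degree exactly $k$. If the edge distribution has more than $m$ support points, the matrix $\mathcal I(x)=(\mathbb E_x\ell_k\ell_l)_{1\le k,l\le m}$ is invertible. Define
$$
\psi_m(y;x)=x+\sum_{k=1}^m[\mathcal I(x)^{-1}]_{1k}\,\ell_k(y;x),\qquad B_m(x)=[\mathcal I(x)^{-1}]_{11}.
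$$
The function $\psi_1$ is the usual working response, and $B_m$ is the Bhattacharyya bound of order $m$.

**Proposition 2** (The Transformation Has Bias of Order $m+1$). *For $x,\eta\in[-M,M]$,*
$$
|\mathbb E_\eta\psi_m(Y;x)-\eta|\le C|x-\eta|^{m+1},\qquad \mathbb E_\eta\{\psi_m(Y;x)-\psi_m(Y;\eta)\}^2\le C(x-\eta)^2,
$$
*and $\operatorname{Var}_\eta\psi_m(Y;\eta)=B_m(\eta)$. Moreover, $B_2(\eta)$ equals (1) at $\mu=h(\eta)$.*

**Example 1** (Counts). With the log link, Poisson edges have $B_1=1/\mu$ and $B_2=B_1+B_1^2/2$. Negative binomial edges with variance $\mu+\varphi\mu^2$ have $B_1=1/\mu+\varphi$ and $B_2=B_1+B_1^2/(2+2\varphi)$.

**Example 2** (Trade Volumes). Tweedie edges with power $\xi$ and the log link have $B_1=\phi\mu^{\xi-2}$ and $B_2=B_1+B_1^2/\{2+\xi(\xi-1)B_1\}$.

**Example 3** (Binary Edges). A Bernoulli density is affine in its mean, so $\ell_2=(h''/h')\ell_1$. Only $m=1$ is available.

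### 3.2 The Estimator

Section 5 divides the dyads into six folds and constructs pilot values $\hat\eta_{ij}\in[-M,M]$. Each value is computed without the edges in its own fold. The construction takes as input an upper bound $D\in[1,\infty]$ on the effective dimension.

Let $A$ be a deterministic $n\times p$ matrix with bounded entries such that $A^\top\bar X/n$ has a bounded inverse. The default is $A=\bar X$. Set
$$
Z_{ij}=\psi_m(Y_{ij};\hat\eta_{ij}),\qquad \hat\beta=(A^\top\bar X)^{-1}A^\top Z\mathbf 1/n.\tag{4}
$$
Let $\Sigma_{ii}=\sum_jB_m(\eta_{ij})$ and $\Sigma_{ij}=B_m(\eta_{ij})$ for $i\ne j$. Define
$$
\Omega=(A^\top\bar X)^{-1}A^\top\Sigma A\,(\bar X^\top A)^{-1},
$$
and let $\hat\Omega$ be the same matrix with $\hat\eta$ in place of $\eta$.

## 4 Theoretical Results on Covariate Effects

The first theorem uses no information about the dimension.

**Theorem 1** (A Nearly Parametric Rate Holds in Every Dimension). *Suppose the edge distribution has at least five support points. Take $m=4$ and $D=\infty$. Then, uniformly over $\mathcal P(\infty)$,*
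$$
\|\hat\beta-\beta\|_2=O_P\Big(\frac{\log n}{n}\Big).
$$

**Theorem 2** (Wald Regions Are Asymptotically Exact). *Suppose the edge distribution has more than $m$ support points, and either*

*(i) $m=4$ and $D\le\sqrt n/\log^3n$, or*

*(ii) $m=2$ and $D\le n^{1/3}/\log^3n$.*

*Then the eigenvalues of $\Omega$ lie in $[c,C]$ and, uniformly over $\mathcal P(D)$,*
$$
\hat\Omega-\Omega=o_P(1),\qquad n\,\hat\Omega^{-1/2}(\hat\beta-\beta)\Rightarrow N(0,I_p).
$$

The variance $\Omega$ does not depend on the bound $D$. One can therefore use the largest permitted value and never select a dimension.

The higher-order terms in $\psi_m$ increase the variance. We next show that the increase for $m=2$ cannot be avoided. This requires one more assumption.

**Assumption 3** (Block-approximable covariates). For every $\epsilon>0$ there is a $k$ with the following property. For all large $n$, the nodes can be split into $k$ classes so that each covariate matrix is within Frobenius distance $\epsilon n$ of a matrix that is constant on pairs of classes.

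This holds if $x_{ij}$ is a fixed continuous function of two nodal attributes from a compact metric space. Distances and indicators of a shared category are examples.

**Theorem 3** (The Second Bhattacharyya Bound Gives the Minimax Variance). *Suppose Assumption 3 holds, the edge distribution has at least three support points, and $D\to\infty$. Let $(\beta_0,L_0)\in\mathcal P(D)$ satisfy $\|\beta_0\|_2\le K_\beta/2$, $\gamma_2(L_0)\le K_L/2$ and $L_0^w=0$. Let $\Sigma_0$ be the matrix $\Sigma$ for $m=2$ at this parameter. Put $\Omega_0=(\bar X^\top\Sigma_0^{-1}\bar X)^{-1}$ and*
$$
\mathcal N_R=\Big\{(\beta,L)\in\mathcal P(D):\|\beta-\beta_0\|_2\le\frac Rn,\ \|L-L_0\|_\infty\le\frac R{\sqrt n},\ \operatorname{rank}(L-L_0)\le R\Big\}.
$$
*Let $\mathcal L\ge0$ be bounded and continuous with symmetric convex sublevel sets. Then*
$$
\lim_{R\to\infty}\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{\mathcal N_R}\ \mathbb E\,\mathcal L\big\{n\Omega_0^{-1/2}(\tilde\beta-\beta)\big\}\ \ge\ \int\mathcal L\,dN(0,I_p).
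$$
*If $D\le n^{1/3}/\log^3n$, equality holds. It is attained by (4) with $m=2$ and $A=n\Sigma_0^{-1}\bar X$.*

The choice $L_0=0$ is allowed, so the bound applies even near a network with no latent structure. The reason is that many weak dimensions together look like a small amount of overdispersion. This adds $\ell_2$ to the nuisance scores, although $\phi$ is known.

For binary edges $\ell_2$ is proportional to $\ell_1$, so this overdispersion cannot be separated from a change in $\beta$.

**Theorem 4** (Binary Networks Pay for Every Dimension). *Suppose the edges are Bernoulli and $x_{ij,1}=1$.*

*(a) With $m=1$, uniformly over $\mathcal P(D)$ for $1\le D\le\infty$,*
$$
\|\hat\beta-\beta\|_2=O_P\Big(\min\Big\{\frac{D\log^{5/2}n}{n},\ \sqrt{\frac{\log n}{n}}\Big\}\Big).
$$
*(b) There are constants $c,D_0>0$ such that, for $D_0\le D\le\sqrt n$, every $k\le p$ and all large $n$,*
$$
\inf_{\tilde\beta_k}\ \sup_{\mathcal P(D)}\ \mathbb P\Big(|\tilde\beta_k-\beta_k|\ge\frac{cD}{n\log^2D}\Big)\ge\frac14.
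$$

Up to logarithms, the minimax rate over $\mathcal P(\infty)$ is therefore $n^{-1/2}$ for binary networks, whereas count networks admit the rate $n^{-1}$.

## 5 Estimation of the Linear Predictor

By Proposition 2, the bias of (4) has order at most $n^{-2}\sum|\hat\eta_{ij}-\eta_{ij}|^{m+1}$. A Frobenius bound gains nothing from larger $m$, because the error could be concentrated on a few dyads. We need a pilot that makes few large errors.

Assign each node independently and uniformly to one of three groups, and toss a fair coin for each dyad. Allocate each dyad to the first group that contains neither of its endpoints. A *fold* consists of the dyads with a given group and coin value. Fix a fold, and let $I$ be its group and $T=I^c$. The *training dyads* are those in $T\times T$ with the other coin value.

Let $K_0$ be a large constant depending only on the model constants, and put
$$
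r_n=\min\{K_L,\ D\log^2n/\sqrt n\},\qquad s_n=(\log n)^{5/4}/\sqrt n.
$$
Let $\Psi$ satisfy $\Psi'=h$ on $[-M,M]$ and $c\le\Psi''\le C$ on $\mathbb R$.

**Step 1** (Fit on $I\times I$). Let $\mathcal K$ be the convex set of pairs $(\beta',L')$ with $L'$ symmetric on $I\times I$ and
$$
\|\beta'\|_2\le K_\beta,\qquad\gamma_2(L')\le K_L,\qquad\|L'\mathbf 1\|_\infty\le K_0\sqrt{n\log n}.
$$
Choose $(\tilde\beta,\tilde L)\in\mathcal K$ whose predictor $\tilde\eta$ and residual $\tilde\varepsilon=Y-h(\tilde\eta)$ on $I\times I$ satisfy
$$
\|\tilde\varepsilon\|_{\rm op}\le K_0\sqrt n,\qquad\|\tilde\varepsilon/h'(\tilde\eta)\|_{\rm op}\le K_0\sqrt n,\qquad\max_k|\langle X_k,\tilde\varepsilon\rangle|\le n^{3/2}.
$$

**Step 2** (Extend to $T\times T$). If $r_n=K_L$, set $\check L=0$. Otherwise let $\bar L$ be a best symmetric approximation of $\tilde L$ of rank at most $D$. For $j\in T$, let $\tilde b_j$ minimize
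$$
\sum_{i\in I}\{\Psi(\zeta_i)-Y_{ij}\zeta_i\},\qquad\zeta=X(\tilde\beta)_{Ij}+\bar Lb,
$$
over $\|b\|_2^2\le6D/n$. Set $\check L_{ij}=\tilde b_i^\top\bar L\tilde b_j$.

**Step 3** (Remove large errors). For each $t\in\{16s_n,32s_n,\dots\}$ with $t\le4r_n$, put $k_t=\lceil K_0(r_n/t)^2\log n\rceil$. Let $\mathcal S_t$ contain the sets of dyads $\{e:F_e>t/2\}$, where $F$ ranges over all averages of $k_t$ matrices $4r_n\epsilon\epsilon'^\top$ with $\epsilon,\epsilon'\in\{\pm1\}^T$. Choose a symmetric matrix
$$
\hat\eta=X(\tilde\beta)+\check L+E+E',\qquad\gamma_2(E)\le r_n,\quad\|E'\|_\infty\le s_n,\quad\|\hat\eta\|_\infty\le M,
$$
on $T\times T$ such that, for all these $t$ and all $S\in\mathcal S_t$,
$$
\Big|\sum_{\text{training }e\in S}\{Y_e-h(\hat\eta_e)\}\Big|\le K_0\big(\sqrt{|S|nk_t}+nk_t\big).\tag{5}
$$
Keep the entries of $\hat\eta$ that belong to the fold.

All choices are made measurably. If a step is infeasible, set $\hat\eta=0$ on the fold. Step 2 is a Nyström-type extension, and Step 3 is a minimum distance estimator in the spirit of Yatracos (1985).

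**Proposition 3** (The Pilot Makes Few Large Errors). *Let $1\le D\le\infty$. Uniformly over $\mathcal P(D)$, with probability tending to one, $\|\hat\eta-\eta\|_\infty\le4r_n$ and*
$$
\#\{e:|\hat\eta_e-\eta_e|>t\}\le\frac{C\,nr_n^2\log n}{t^4}\qquad\text{for all }t>0.
$$

Steps 1 and 3 are not efficient algorithms. On a smaller range of dimensions, convex optimization suffices.

**Corollary 1** (A Convex Version). *Fix $\epsilon>0$ and $m\ge1/\epsilon$. Suppose $D\le n^{1/4-\epsilon}$ and the edge distribution has more than $m$ support points. In Step 1, minimize $\sum_{i,j\in I}\{\Psi(\eta'_{ij})-Y_{ij}\eta'_{ij}\}$ over $\mathcal K$. In place of Step 3, clip $X(\tilde\beta)+\check L$ to $[-M,M]$. Then the conclusions of Theorem 2 hold.*

## 6 Discussion

Loyal and Chen introduced the sum-to-zero constraint to make covariate effects interpretable. For weighted networks it also removes the need to select a dimension, at a cost given exactly by the second term in (1). For binary networks no procedure can do the same.

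The results have limits. The constraint is a real restriction, since it excludes free additive node effects. The predictors are bounded, so the networks are dense. The correction uses higher moments of the edge distribution, so it requires the correct family and a known dispersion.

Several questions remain open. The weights $A$ are fixed in advance: every admissible choice gives valid inference, but we have not analyzed estimated optimal weights. We do not know whether the bound of Theorem 3 is attained uniformly over $\mathcal P(D)$ for $D$ between $n^{1/3}$ and $n^{1/2}$, or whether the logarithm in Theorem 1 is needed. In view of Proposition 1, it would also be useful to find a prior whose posterior reproduces Theorem 2.

---

# Supplementary Material

## A Proofs of Main Results

Section A.1 proves the propositions, Section A.2 the upper bounds, and Section A.3 the lower bounds. Section A.4 contains two auxiliary lemmas.

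Write $\varepsilon=Y-h(\eta)$. By Assumption 1, its entries have uniformly sub-exponential tails. A symmetric matrix with independent centered entries of this kind has operator norm at most $C\sqrt n$ with probability tending to one (Bandeira and van Handel, 2016, after truncation at $C\log n$). We abbreviate "with probability tending to one" to "w.h.p."

### A.1 Proofs of Propositions 1, 2, and 3

**Proof of Proposition 1.** The covariate matrix is $(\mathbf 1\mathbf 1^\top+nzz^\top)/2$. On $\{\Lambda=0,\ 0\le\beta\le1/n\}$, the log-likelihood ratio to the truth is at least $-c^2n/2$ w.h.p. So the marginal likelihood ratio is at least $e^{-c^2n}$ w.h.p. By Fubini's theorem, a set has vanishing posterior mass if its prior mass is at most $e^{-2c^2n}$. The same holds if the truth can be tested against the set with vanishing level and type II error at most $e^{-2c^2n}$.

Choose $C_1$ with $\mathbb P(\|\varepsilon\|_{\rm op}>C_1\sqrt n)\le e^{-n}$. The test based on $\|Y-\eta_0\|_{\rm op}$ removes the set $\{\|\eta-\eta_0\|_{\rm op}>2C_1\sqrt n\}$. Outside this set, $|\beta|\le c/(4\sqrt n)$ implies $\|L\|_{\rm op}\le C_2\sqrt n$, where $C_2=2C_1+2$.

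Under the prior, $\|U^\top z\|_2^2\sim\operatorname{Beta}(d/2,(n-1-d)/2)$. For large $n$ it exceeds $c/(4C_2)$ with probability at most $e^{-cn/(16C_2)}$. For small $c$, this event is removed as well.

It remains to consider $L$ with $|z^\top Lz|\le c\sqrt n/4$ and $|\operatorname{tr}L|\le C_2d\sqrt n$. Given such an $L$, the posterior of $\beta$ is normal with standard deviation $O(1/n)$ and mean
$$
\frac{\frac n4(c\sqrt n-z^\top Lz)+\frac12(c\sqrt n-\operatorname{tr}L)+\sum_ex_e\varepsilon_e}{n^2/4+n/2+\sigma_\beta^{-2}}.
$$
W.h.p. this mean is at least $c/(2\sqrt n)$ for all such $L$, which proves the claim. ∎

**Proof of Proposition 2.** Let $f(\eta)=\mathbb E_\eta\psi_m(Y;x)$. Since $\mathbb E_x\ell_k=0$, we have $f(x)=x$. For $1\le k\le m$, we have $f^{(k)}(x)=\mathbb E_x\psi_m\ell_k=1\{k=1\}$. Taylor's theorem gives the first bound. The second holds because $\psi_m$ is a polynomial in $y$ whose coefficients are smooth in $x$. The variance formula follows from the definition.

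The conditions on $f(x),\dots,f^{(m)}(x)$ determine a polynomial of degree at most $m$ uniquely. With $\mu=h(x)$, put
$$
P(y)=(y-\mu)^2-V'(\mu)(y-\mu)-V(\mu).
$$
Its expectation at mean $\mu'$ is $\{1+V''(\mu)/2\}(\mu'-\mu)^2+O(|\mu'-\mu|^3)$. The third and fourth cumulants of $Y$ are $VV'$ and $V(V'^2+VV'')$. Hence $P(Y)$ is uncorrelated with $Y$ and has variance $V^2(2+V'')$, which is positive when there are at least three support points. Therefore
$$
\psi_2(y;x)=x+g'(\mu)(y-\mu)+\frac{g''(\mu)}{2+V''(\mu)}P(y),
$$
and its variance is (1). ∎

**Proof of Proposition 3.** It suffices to treat one fold.

*Step 1.* In this step all matrices are restricted to $I\times I$. Since the full rows of $L$ sum to zero, Hoeffding's inequality gives $\|L\mathbf 1\|_\infty\le K_0\sqrt{n\log n}$ w.h.p. It also gives
$$
\sum_{j\in I}x_{ij}=\frac n3\bar x_i+O(\sqrt{n\log n}),\qquad\sum_{i\in I}\bar x_i\bar x_i^\top=\frac13\bar X^\top\bar X+O(\sqrt{n\log n}).
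$$
Hence $\|X(\delta)\mathbf 1\|_2\ge cn^{3/2}\|\delta\|_2$ for all $\delta\in\mathbb R^p$.

Put $\Xi=(h''/h'^2)(\eta)\circ\varepsilon$. W.h.p. the matrices $\varepsilon$, $\varepsilon/h'(\eta)$, $\Xi$ and $\Xi\circ X_k$ have operator norm at most $K_0\sqrt n$. Also $|\langle X_k,\varepsilon\rangle|\le n^{3/2}$ and $\|\varepsilon\|_\infty\le C\log n$ w.h.p. In particular, the truth is feasible.

Let $\delta=\tilde\beta-\beta$, $E=\tilde L-L$, $\Delta=X(\delta)+E$ and $Q=h(\tilde\eta)-h(\eta)=\varepsilon-\tilde\varepsilon$. Taking row sums of $\Delta$ gives
$$
n\|\delta\|_2\le C\big(\|\Delta\|_{\rm op}+\sqrt{n\log n}\big).\tag{6}
$$
Entrywise, $0\le\Delta^2\le C\Delta\circ Q$. By (2) and the constraints of Step 1,
$$
\|\Delta\|_F^2\le C\|E\|_*\|Q\|_{\rm op}+C\sum_k|\delta_k|\,|\langle X_k,Q\rangle|\le Cn^{3/2}.
$$
Thus $\|\delta\|_2\le Cn^{-1/4}$ by (6). The operator norm is monotone on entrywise nonnegative matrices, so
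$$
\|\Delta\circ\Delta\|_{\rm op}\le C\gamma_2(E)\|Q\|_{\rm op}+C\|X(\delta)\|_\infty\|Q\|_F\le C\sqrt n.
$$
A Taylor expansion of $x\mapsto\{y-h(x)\}/h'(x)$ gives
$$
\frac{\tilde\varepsilon}{h'(\tilde\eta)}-\frac{\varepsilon}{h'(\eta)}=-\Delta-\Xi\circ\Delta+W,\qquad|W_{ij}|\le C\Delta_{ij}^2\log n.
$$
Here $\|\Xi\circ\Delta\|_{\rm op}\le\gamma_2(E)\|\Xi\|_{\rm op}+\sum_k|\delta_k|\,\|\Xi\circ X_k\|_{\rm op}\le C\sqrt n$. Therefore $\|\Delta\|_{\rm op}\le C\sqrt n\log n$. By (6), with $\rho=C\log n$,
$$
\|\tilde L-L_{II}\|_{\rm op}+n\|\tilde\beta-\beta\|_2\le\rho\sqrt n.\tag{7}
$$

*Step 2.* Suppose $r_n<K_L$. We show that (7), for any $\rho\ge\log n$, implies w.h.p.
$$
\gamma_2(\check L-L_{TT})\le C\rho D/\sqrt n.\tag{8}
$$
Let $U$ now be an orthonormal basis of the column space of $L^s$. Its rows satisfy $\|u_i\|_2^2\le D/n$, so it has at most $D$ columns. The matrix Chernoff inequality (Tropp, 2012) shows that the smallest eigenvalue of $U_I^\top U_I$ is at least $1/6$, except with probability at most $De^{-n/(24D)}\to0$.

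Put $b_j=U_I(U_I^\top U_I)^{-1}u_j$. Then
$$
\|b_j\|_2^2\le6D/n,\qquad L^s_{Ij}=L^s_{II}b_j,\qquad L^s_{ij}=b_i^\top L^s_{II}b_j.
$$
By (7) and the choice of $\bar L$, we have $\|\bar L-L^s_{II}\|_{\rm op}\le2(\rho+1)\sqrt n$. It follows that
$$
\|X(\tilde\beta)_{Ij}+\bar Lb_j-\eta_{Ij}\|_2\le\|X(\delta)_{Ij}\|_2+\|(\bar L-L^s_{II})b_j\|_2+\|L^w_{Ij}\|_2\le C\rho\sqrt D.
$$
The vector $\varepsilon_{Ij}$ is independent of $\bar L$. By Bernstein's inequality, its projection on the range of $\bar L$ has norm at most $C\sqrt D\log n$, for all $j\in T$ w.h.p.

Let $y_j=\|\bar L(\tilde b_j-b_j)\|_2$. Comparing the objective at $\tilde b_j$ and $b_j$, and using $c\le\Psi''\le C$, gives
$$
y_j^2\le C\rho^2D+Cy_j\sqrt D\log n.
$$
So $y_j\le C\rho\sqrt D$. Finally,
$$
\check L_{ij}-L_{ij}=\tilde b_i^\top\bar L(\tilde b_j-b_j)+(\tilde b_i-b_i)^\top\bar Lb_j+b_i^\top(\bar L-L^s_{II})b_j-L^w_{ij}.
$$
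Each of the first three terms is an inner product of a vector of norm $O(\sqrt{D/n})$ and a vector of norm $O(\rho\sqrt D)$, one depending only on $i$ and the other only on $j$. This proves (8).

*Step 3.* Whether or not $r_n=K_L$, we now have $\gamma_2(\check L-L_{TT})\le r_n$ and $\|X(\delta)\|_\infty\le s_n\le r_n$ w.h.p. So the true $\eta$ has the form required in Step 3.

There are $O(\log n)$ levels $t$, and $|\mathcal S_t|\le4^{nk_t}$. Bernstein's inequality and a union bound show that the truth satisfies (5) w.h.p. By Chernoff's inequality, w.h.p. every $S\in\mathcal S_t$ with $|S|\ge48nk_t$ contains at least $|S|/4$ training dyads.

Now let $\Delta=\hat\eta-\eta$. It is within $2s_n$ entrywise of a matrix with $\gamma_2$-norm at most $2r_n$, so $\|\Delta\|_\infty\le4r_n$. By Grothendieck's inequality, the latter matrix is the mean of a random matrix $4r_n\epsilon\epsilon'^\top$. By Hoeffding's inequality, some average $F$ of $k_t$ draws is within $t/8$ of it in every entry. As $t\ge16s_n$, we get $\|F-\Delta\|_\infty\le t/4$. The corresponding set $S\in\mathcal S_t$ satisfies
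$$
\{e:\Delta_e>t\}\subset S\subset\{e:\Delta_e>t/4\}.
$$
If $|S|\ge48nk_t$, subtracting the sums in (5) for $\hat\eta$ and $\eta$ gives
$$
ct|S|\le2K_0\big(\sqrt{|S|nk_t}+nk_t\big).
$$
Since $t\le4K_L$, in either case $|S|\le Cnk_t/t^2\le Cnr_n^2(\log n)/t^4$.

The same argument applies to $-\Delta$. Monotonicity extends the bound to all $t\ge16s_n$. For smaller $t$ it is trivial, because $nr_n^2\log n\ge n^2s_n^4$. ∎

### A.2 Proofs of Theorem 1, Theorem 2, Theorem 4(a), and Corollary 1

Let $\Delta=\hat\eta-\eta$ and $\Gamma=nr_n^2\log n$. Integrating $kt^{k-1}\min(n^2,C\Gamma t^{-4})$ over $0<t<4r_n$, Proposition 3 gives w.h.p.
$$
\sum_e\Delta_e^2\le Cn\Gamma^{1/2},\qquad\sum_e|\Delta_e|^3\le Cn^{1/2}\Gamma^{3/4},\qquad\sum_e|\Delta_e|^5\le C\Gamma r_n.\tag{9}
$$
In particular, $\|\Delta\|_F=o_P(n)$.

Let $a_i$ be the rows of $A$. Put $w_{ij}=a_i+a_j$ for $i<j$ and $w_{ii}=a_i$. Because $\eta\mathbf 1=n\bar X\beta$,
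$$
n(\hat\beta-\beta)=(A^\top\bar X/n)^{-1}\,\frac1n\sum_ew_e(Z_e-\eta_e).
$$
Let $Z_e^0=\psi_m(Y_e;\eta_e)$. Fix a fold, and condition on the groups, the coins and the edges outside the fold. The variables $Z_e-Z^0_e$ in the fold are then independent. By Proposition 2, they have means $O(|\Delta_e|^{m+1})$ and variances $O(\Delta_e^2)$. Applying Chebyshev's inequality in each of the six folds gives
$$
n(\hat\beta-\beta)=(A^\top\bar X/n)^{-1}\,\frac1n\sum_ew_e(Z^0_e-\eta_e)+O_P\Big(\frac1n\sum_e|\Delta_e|^{m+1}\Big)+o_P(1).\tag{10}
$$

The first term has mean zero and covariance $\Omega$. For $f\in\mathbb R^n$,
$$
f^\top\Sigma f=\sum_{i<j}B_m(\eta_{ij})(f_i+f_j)^2+\sum_iB_m(\eta_{ii})f_i^2,
$$
so $cnI_n\preceq\Sigma\preceq CnI_n$. The conditions on $A$ give $cnI_p\preceq A^\top A\preceq CnI_p$. Hence the eigenvalues of $\Omega$ lie in $[c,C]$. By Lyapunov's theorem, $\Omega^{-1/2}$ times the first term converges to $N(0,I_p)$. Moreover, $\|\hat\Omega-\Omega\|_{\rm op}\le Cn^{-2}\sum_e|\Delta_e|=o_P(1)$.

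It remains to bound the middle term of (10) using (9).

- For $m=4$ it is $O_P(r_n^3\log n)$. This is always $O_P(\log n)$, which proves Theorem 1. It is $o_P(1)$ when $D\le\sqrt n/\log^3n$, which proves Theorem 2(i).
- For $m=2$ and $D\le n^{1/3}/\log^3n$, we have $\Gamma\le n^{2/3}/\log n$. The term is $o_P(1)$, which proves Theorem 2(ii).
- For $m=1$ it is $O_P(\Gamma^{1/2})$, which proves Theorem 4(a).

For Corollary 1, compare the convex objective at its minimizer and at the truth. On $I\times I$ this gives
$$
\|\tilde\eta-\eta\|_F^2\le C\langle\varepsilon,\tilde\eta-\eta\rangle\le Cn^{3/2}.
$$
By (6), the bound (7) holds with $\rho=Cn^{1/4}$. Then (8) gives $\|\hat\eta-\eta\|_\infty\le CDn^{-1/4}\le Cn^{-\epsilon}$ w.h.p. So (10) holds, and its middle term is $O_P(n^{1-\epsilon(m+1)})=o_P(1)$. ∎

### A.3 Proofs of Theorem 3 and Theorem 4(b)

**Proof of Theorem 3.** *Attainment.* For bounded $\delta\in\mathbb R^p$, let $a=n\Sigma_0^{-1}\bar X\delta$. Then $\|a\|_2\le C\sqrt n$, and the identity
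$$
(\Sigma_0)_{ii}a_i=n\bar x_i^\top\delta-\sum_{j\ne i}(\Sigma_0)_{ij}a_j
$$
gives $\|a\|_\infty\le C$. So $A=n\Sigma_0^{-1}\bar X$ is admissible. For this choice $\Omega-\Omega_0\to0$ uniformly on $\mathcal N_R$, and Theorem 2(ii) gives attainment.

*A Gaussian limit.* Let $\eta_0=X(\beta_0)+L_0$, and evaluate $\ell_1,\ell_2$ at $(Y_e;\eta_{0e})$. Let $F$ and $v\ge0$ be arrays with entries $O(1/n)$. Let $P(F,v)$ be a law of $Y$ with predictors $\eta_{0e}+F_e+\zeta_e$, where the $\zeta_e$ are independent, symmetric, bounded by $O(n^{-1/2})$, and have variances $v_e$.

By Taylor's theorem, the likelihood ratio of one edge with respect to $\eta_{0e}$ is $1+S_e$ plus a centered remainder of $L^2$-norm $O(n^{-3/2})$, where
$$
S_e=F_e\ell_1+\tfrac12v_e\ell_2.
$$
Thus, under $\eta_0$,
$$
\log\frac{dP(F,v)}{dP(0,0)}=\sum_eS_e-\frac12\sum_e\mathbb ES_e^2+o_P(1).\tag{11}
$$
Any finite collection of such sums is jointly asymptotically normal along subsequences. In particular, the total variation distance between $P(F,v)$ and $P(F',v')$ is at most $C(\|F-F'\|_F+\|v-v'\|_F)+o(1)$.

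Fix a finite set $\mathcal J\subset\mathbb R^p$. For $u\in\mathcal J$, put $\delta=\Omega_0^{1/2}u$ and $a=n\Sigma_0^{-1}\bar X\delta$, and form $w_e$ from $a$ as in Section A.2. Write $\psi_2(Y_e;\eta_{0e})-\eta_{0e}=B_e\ell_1+C_e\ell_2$, so that $B_e=B_2(\eta_{0e})$. Set
$$
F_e=w_eB_e/n,\qquad v_e=(v_0+2w_eC_e)/n,
$$
where the constant $v_0$ makes $v$ positive for all $u\in\mathcal J$. Call the resulting law $P_u$. Then
$$
S_e=\frac{w_e}{n}\{\psi_2(Y_e;\eta_{0e})-\eta_{0e}\}+\frac{v_0}{2n}\ell_2.
$$
The last term does not depend on $u$. The sum of the first terms is linear in $u$ and has variance $a^\top\Sigma_0a/n^2=\|u\|_2^2$. By (11), the experiments $(P_u)_{u\in\mathcal J}$ converge to $(N(u,I_p))_{u\in\mathcal J}$.

By the asymptotic minimax theorem (van der Vaart, 1998, Chapters 8–9), the limiting minimax risk for estimating $u$ is at least that of this Gaussian experiment. The supremum of the latter over finite $\mathcal J$ is $\int\mathcal L\,dN(0,I_p)$. It therefore suffices to approximate each $P_u$ by a mixture of laws from $\mathcal N_R$ that have $\beta=\beta_0+\delta/n$.

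*Approximation by GLNEMs.* We have $F\mathbf 1=\Sigma_0a/n=\bar X\delta=X(\delta/n)\mathbf 1$. Hence $F-X(\delta/n)$ has zero row sums.

The matrix $L_0$ is block-approximable in the sense of Assumption 3. Indeed, averaging $l$ draws from Grothendieck's representation approximates it within $Cn/\sqrt l$ in Frobenius norm, using $4^l$ classes. The array $w$ is block-approximable by rounding $a$. The property is preserved by Lipschitz functions of finitely many arrays.

So, given $\epsilon>0$, there is a partition into $k$ classes, with $k$ independent of $n$, for which the block averages $F_0$ of $F-X(\delta/n)$ and $v'$ of $v$ have Frobenius error at most $\epsilon$. Put $F'=X(\delta/n)+HF_0H$. Then $\|F'-F\|_F\le\epsilon$, and $P(F',v')$ is within $C\epsilon+o(1)$ of $P_u$.

For each unordered pair of classes, take $N$ independent matrices $G_l$ from Lemma 2, with $\alpha,\alpha'$ the indicators of the two classes. If the classes coincide, divide $\alpha$ by $\sqrt2$. Let $t_l^2$ be the value of $nv'/N$ on that block. Consider the random parameter
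$$
\beta=\beta_0+\delta/n,\qquad L=L_0+HF_0H+\sum_lt_lG_l.
$$
Take $N$ large but fixed. By (13) and $D\to\infty$, the matrix $L-L_0$ meets the conditions on $L^w$ in Definition 1 w.h.p. So the parameter lies in $\mathcal N_R$ w.h.p., for some $R$ independent of $n$.

Now replace the $G_l$ one at a time by the matrices $G_l^*$ of Lemma 2, conditioning each time on all the others. By Lemmas 1 and 2, one replacement changes the law of $Y$ by at most $C(t_l^2n^{-1/2}+t_l^4)$ in total variation. The total change is at most $Ck^2(n^{-1/2}+N^{-1})$, and the final law is of the form $P(F',v')$.

Since $\mathcal L$ is bounded, letting $n\to\infty$, then $N\to\infty$, and then $\epsilon\to0$ completes the proof. ∎

**Proof of Theorem 4(b).** *Construction.* Put $\chi=h''/h'$. The function $h$ is analytic and not affine, so there is an $\eta_*$ with $|\eta_*|\le K_\beta/2$ and $\chi_*:=\chi(\eta_*)\ne0$. Write $\chi_*'=\chi'(\eta_*)$.

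Let $\mathbf e_1,\dots,\mathbf e_p$ be the coordinate vectors, and put $\delta=\mathbf e_k+4K_x\mathbf e_1$. Then
$$
[X(\delta)-HX(\delta)H]_{ij}=a_i+a_j,\qquad a_i=\bar x_i^\top\delta-\frac1{2n}\sum_j\bar x_j^\top\delta\in[K_x/2,\ 4K_x].
$$
Let $N=\lfloor c_1D\rfloor$ for a small constant $c_1$. Draw $G_1,\dots,G_N$ independently from Lemma 2 with $\alpha_i=\sqrt{a_i}$ and $\alpha_i'=1$, so that $v_{ij}=(a_i+a_j)/n$.

For $t_1,\dots,t_N\in[0,\bar t]$, with $\bar t$ a small constant, put $E=\sum_lt_lG_l$ and $\tau=\sum_lt_l^2$. Define
$$
\eta=\eta_*\mathbf 1\mathbf 1^\top+E-\frac\tau2\{\chi_*v+\chi_*'H(v\circ E)H\}.
$$
This has the form (3), with
$$
\beta=\eta_*\mathbf e_1-\frac{\chi_*\tau}{2n}\delta,\qquad L=E+\frac{\chi_*\tau}{2n}HX(\delta)H-\frac{\chi_*'\tau}2H(v\circ E)H.
$$
The last two terms of $L$ have entries $O(N/n)$. By (2) and (13), if $c_1$ and $\bar t$ are small, then w.h.p. $(\beta,L)\in\mathcal P(D)$ with $L=L^w$.

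*Two priors.* Let $J=\lceil\log_2N\rceil$. Markov's polynomial inequality gives $|f'(0)|\le2J^2\sup_{[0,1]}|f|$ for polynomials of degree at most $J$. By the Hahn–Banach and Riesz theorems, the functional $f\mapsto f'(0)$ is represented by a signed measure on $[0,1]$ of total variation at most $2J^2$. This measure has total mass zero.

Normalizing and rescaling its positive and negative parts gives probability measures $\nu_\pm$ on $[0,\bar t^2]$. Their moments of orders $2,\dots,J$ agree, and their means differ by at least $\bar t^2/J^2$. Draw the $t_l^2$ independently from $\nu_+$, or from $\nu_-$.

The two means of $\tau$ differ by at least $N\bar t^2/J^2$, while its standard deviation is at most $\bar t^2\sqrt N$. So, for $D_0$ and $n$ large, there are two intervals at distance at least $cN/(nJ^2)$ with the following property. Each prior gives probability at least $7/8$ to parameters in $\mathcal P(D)$ whose $\beta_k$ lies in its own interval.

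*The mixtures are close.* Change the law of one $t_l^2$ at a time, conditioning on all other pairs $(t_{l'},G_{l'})$. Use a superscript $-$ for quantities with the $l$th term removed, and write $t=t_l$ and $G=G_l$. Then
$$
\eta=\eta^-+t\tilde G+t^2S-\tfrac12t^3\chi'_*H(v\circ G)H,
$$
where
$$
\tilde G=G-\tfrac12\chi_*'\tau^-H(v\circ G)H,\qquad S=-\tfrac12\{\chi_*v+\chi_*'H(v\circ E^-)H\}.
$$
The cubic term has Frobenius norm $O(n^{-1/2})$. By Pinsker's inequality, dropping it costs $O(n^{-1/2})$ in total variation.

The linear map $G\mapsto\tilde G$ and its adjoint are bounded in the maximum norm, so $\tilde G$ is diffuse in the sense of Section A.4. The map differs from the identity by $O(N/n)$ as an operator for the Frobenius norm, and $\|\operatorname{Cov}(G)\|_F\le C$. Since $N\le\sqrt n$, Lemma 2 gives $\|\operatorname{Cov}(\tilde G)-\operatorname{diag}(v)\|_F\le Cn^{-1/2}$.

Apply Lemma 1 at $\eta^-$, taking $\bar t\le t_0$. Because $\ell_2=\chi\ell_1$,
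$$
\|f_1\|\le C\big\|S+\tfrac12\chi(\eta^-)\circ v\big\|_F+Cn^{-1/2}.
$$
We have $\chi(\eta^-_e)=\chi_*+\chi_*'E_e^-+O\{(E_e^-)^2+N/n\}$. The Frobenius norm above is therefore at most
$$
C\|v\circ E^--H(v\circ E^-)H\|_F+\frac Cn\|E^-\circ E^-\|_F+\frac{CN}n.
$$
The first matrix has rank at most two. Since $\gamma_2(v)\le C/n$, its operator norm is at most $C\|E^-\|_{\rm op}/n$. Lemma 2 gives $\mathbb E\|E^-\|_{\rm op}\le C\sqrt n$, and independence of the summands gives $\mathbb E(E_e^-)^4\le C(N/n)^2$. Hence $\mathbb E\|f_1\|\le Cn^{-1/2}$.

The terms $f_2,\dots,f_J$ cancel between $\nu_+$ and $\nu_-$, and the later terms contribute at most $C4^{-J}$. Summing over $l$, the total variation distance between the two mixtures is at most
$$
CN(n^{-1/2}+4^{-J})\le Cc_1+C/N\le1/4.
$$
Any estimator defines a test by choosing the nearer interval. So at some point of $\mathcal P(D)$, its error is at least half the distance between the intervals with probability at least $(1-\frac14-\frac28)/2=\frac14$. ∎

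### A.4 Auxiliary Lemmas

Call a finitely supported random symmetric matrix $G$ *diffuse* with constant $K$ if

- $G$ and $-G$ have the same law, and $\|G\|_\infty\le K/\sqrt n$;
- $\mathbb E\exp(\sum_eW_eG_e)\le2$ for all real arrays $W$ with $\|W\|_\infty\le1/(K\sqrt n)$.

We write $\operatorname{Cov}(G)$ for the covariance matrix of $(G_e)_e$, indexed by dyads.

**Lemma 1.** *Let $G$ be diffuse with constant $K$. Let $\eta$ and $S$ be deterministic with $\|\eta\|_\infty\le K$ and $\|S\|_\infty\le K/n$. Let $P_t$ be the marginal law of $Y$ when the predictor is $\eta+tG+t^2S$, and let $\|\cdot\|$ be the norm of $L^2(P_0)$. There are $t_0,C>0$, depending only on $K$ and the family, such that*
$$
\frac{dP_t}{dP_0}=1+\sum_{k\ge1}t^{2k}f_k\quad\text{for }|t|\le t_0,\qquad\|f_k\|\le C(2t_0)^{-2k}.
$$
*Moreover, for every array $v$,*
$$
\Big\|f_1-\sum_e\big\{S_e\ell_1(Y_e;\eta_e)+\tfrac12v_e\ell_2(Y_e;\eta_e)\big\}\Big\|\le C\|\operatorname{Cov}(G)-\operatorname{diag}(v)\|_F.\tag{12}
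$$

**Proof.** By Assumption 1, the likelihood ratio extends to an even $L^2(P_0)$-valued holomorphic function $\Phi(t)$ on a disc whose radius does not depend on $n$. Let $G'$ be an independent copy of $G$, and let $t^*$ be the complex conjugate of $t$. Put $x_e=tG_e+t^2S_e$ and $x_e'=t^*G'_e+t^{*2}S_e$. Then
$$
\|\Phi(t)\|^2=\mathbb E\exp\sum_e\kappa_e(x_e,x'_e),\qquad\kappa_e(x,x')=\log\int\frac{q(y;\eta_e+x)\,q(y;\eta_e+x')}{q(y;\eta_e)}.
$$
The functions $\kappa_e$ are holomorphic and uniformly bounded near the origin. They vanish if $x=0$ or $x'=0$. Hence, with bounded coefficients,
$$
\kappa_e(x,x')=c_exx'+c_e'(x^2x'+xx'^2)+O\{(|x|+|x'|)^4\}.
$$
Substitute $x_e$ and $x_e'$, and note that terms of size $O(n^{-2})$ sum to $O(1)$. This gives
$$
\operatorname{Re}\sum_e\kappa_e(x_e,x_e')=\sum_eW_e(G)\,G'_e+\sum_eW'_e(G')\,G_e+O(1),
$$
where $\|W\|_\infty$ and $\|W'\|_\infty$ are at most $C|t|/\sqrt n$. Apply the Cauchy–Schwarz inequality, then condition on $G$ in one factor and on $G'$ in the other. Diffuseness gives $\|\Phi(t)\|\le C$ for $|t|\le2t_0$ if $t_0$ is small. Cauchy's estimates now bound $\|f_k\|$.

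Expanding the product over dyads,
$$
f_1=\sum_e\big\{S_e\ell_1(Y_e)+\tfrac12\mathbb E[G_e^2]\,\ell_2(Y_e)\big\}+\sum_{\{e,e'\},\ e\ne e'}\mathbb E[G_eG_{e'}]\,\ell_1(Y_e)\ell_1(Y_{e'}).
$$
The summands are orthogonal in $L^2(P_0)$, which gives (12). ∎

**Lemma 2.** *Let $\alpha,\alpha'\in\mathbb R^n$ have bounded entries, and let $\epsilon,\epsilon'$ be independent vectors of independent uniform signs. Put $z=\alpha\circ\epsilon$, $z'=\alpha'\circ\epsilon'$, and*
$$
G=\frac{H(zz'^\top+z'z^\top)H}{\sqrt n},\qquad v_{ij}=\frac{\alpha_i^2\alpha_j'^2+\alpha_j^2\alpha_i'^2}{n}.
$$
*Let $G^*$ have independent entries $\pm\sqrt{v_e}$ with uniform signs. Then $G$ and $G^*$ are diffuse, and*
$$
\|\operatorname{Cov}(G)-\operatorname{diag}(v)\|_F\le Cn^{-1/2}.
$$
*Further, let $E=\sum_{l\le N}t_lG_l$ be a sum of $N\le n$ independent matrices of the first kind, with $|t_l|\le\bar t$. Then w.h.p.*
$$
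\|E\|_{\rm op}\le C\bar t\sqrt n,\qquad\max_j\|E_{\cdot j}\|_2\le C\bar t\sqrt N,\qquad\gamma_2(E)\le C\bar tN/\sqrt n,\tag{13}
$$
*and the first bound also holds in expectation.*

**Proof.** The vectors $Hz$ and $Hz'$ have bounded entries, so $\|G\|_\infty\le\gamma_2(G)\le C/\sqrt n$. For any array $W$, we can write $\sum_eW_eG_e=\epsilon^\top Q\epsilon'$ with $\|Q\|_F\le C\sqrt n\|W\|_\infty$. Comparison with Gaussian vectors gives
$$
\mathbb E\exp(\epsilon^\top Q\epsilon')\le\det(I_n-QQ^\top)^{-1/2}\le2\qquad\text{when }\|Q\|_F\le1/2.
$$
So $G$ is diffuse. The inequality $\cosh x\le e^{x^2/2}$ shows the same for $G^*$.

Before centering, the entries of $G$ are uncorrelated. Their variances are $v_e$ off the diagonal and $2v_e$ on it. Centering subtracts from the identity a bounded linear map of rank $n$. Thus $\operatorname{Cov}(G)-\operatorname{diag}(v)$ has rank at most $3n$ and operator norm $O(1/n)$, which gives the covariance bound.

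Finally, write
$$
E=n^{-1/2}H\{\mathsf Z\operatorname{diag}(t_l)\mathsf Z'^\top+\mathsf Z'\operatorname{diag}(t_l)\mathsf Z^\top\}H,
$$
where $\mathsf Z$ and $\mathsf Z'$ are independent $n\times N$ matrices with independent, bounded, centered entries. Their operator norms are $O(\sqrt n)$, both w.h.p. and in expectation. The rows of $H\mathsf Z$ and $H\mathsf Z'$ have norm $O(\sqrt N)$. The three bounds in (13) follow. ∎
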